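# EXACT LINE SEARCH DOES NOT IMPROVE THE EXPONENT 3/4 OF A LARGE-UPDATE INTERIOR-POINT ALGORITHM WITH TRIGONOMETRIC BARRIER TERM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the large-update primal-dual interior-point algorithm for linear optimization based on a kernel function with a simple pole at the origin, such as the trigonometric kernel of Kheirfam and Moslemi. Let the barrier update parameter be fixed and let the threshold satisfy $1\le\tau=O(n)$. For all sufficiently large $n$, we construct a problem with $n$ variables and a starting point on its central path for which the algorithm with exact line search makes $n^{3/4}/(\log n)^{O(1)}$ inner iterations after the first update. For the trigonometric kernel, this matches the known bound per update up to logarithmic factors.

## 1. INTRODUCTION

We deal with the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

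where $A\in\mathbb R^{m\times n}$ has full row rank, and with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Small-update interior-point methods (IPMs) solve these problems in $O(\sqrt n\log\frac n\varepsilon)$ iterations, while the classical bound for large-update methods is $O(n\log\frac n\varepsilon)$ [11]. Peng, Roos and Terlaky [9] and Bai, El Ghami and Roos [2] narrowed this gap by replacing the logarithmic kernel function. With a kernel depending on $n$, they obtained $O(\sqrt n\log n\log\frac n\varepsilon)$. For fixed kernels with a simple pole, their analysis leads to $O(n^{3/4}\log\frac n\varepsilon)$. This bound was proved by El Ghami et al. [6] for a tangent barrier term, and by Kheirfam and Moslemi [8] for

$$\psi(t)=t^2-2t+\frac1{\sin\big(\pi t/(1+t)\big)},\qquad t>0.\tag{1}$$

These proofs use a short default step, whereas the purpose of a large-update method is to take long steps found by a line search. The best choice of threshold, update parameter and step size is raised as a question in [8]. In particular, the exponent $3/4$ might be an artifact of the default step.

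The lower bounds known to us do not decide this. Todd and Ye [12] obtained order $n^{1/3}$ for a class of long-step primal-dual methods. Redundant Klee–Minty cubes [5] give nearly $\sqrt n$ for methods that follow the central path closely. The exponential bound of Allamigeon et al. [1] uses an exponentially large value of $\log(1/\varepsilon)$. The closest result in spirit is that of Powell [10], who showed that Karmarkar's projective algorithm can need order $n$ iterations with exact line search.

In this paper, we show that $3/4$ is the true exponent for the kernel (1) with exact line search. For a fixed update parameter, a threshold $1\le\tau=O(n)$ and large $n$, one update from a point of the central path can cost $n^{3/4}/(\log n)^{O(1)}$ inner iterations (Theorem 11). The lower bound holds for every kernel with a simple pole in the sense of (2) below. For these methods, the gap between large and small updates is therefore a property of the algorithms themselves.

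The construction borrows repeated folding from [3], repetition of constraints from [5], and self-dual symmetry from [13]. It describes a complementary pair by its difference and its sum, as in smoothing methods [4] and in the fixed-point equation of [7].

Section 2 recalls the algorithm. Section 3 defines the new problem and gives its properties. Section 4 analyzes the algorithm on this problem and derives the iteration bound. Section 5 contains concluding remarks.

## 2. THE PRIMAL-DUAL ALGORITHM

Throughout, $\psi$ is a fixed, twice continuously differentiable function on $(0,\infty)$ such that

$$\psi(1)=\psi'(1)=0,\qquad \psi''>0,\qquad \lim_{t\downarrow0}t^2\psi'(t)=-\kappa\in(-\infty,0).\tag{2}$$

The kernel (1) satisfies (2) with $\kappa=1/\pi$; its convexity is part of [8, Lemma 2]. The kernel of [6] and the kernel $(t^2-1)/2+1/t-1$ also satisfy (2).

For a strictly feasible pair and $\mu>0$, put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$, with vector operations taken componentwise. The search direction is the unique solution of

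$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\,\nabla\Psi(v).\tag{3}$$

**Algorithm 1**

```
Input: ε > 0, 0 < θ < 1, τ ≥ 1, and a strictly feasible
       (x, y, s) with Ψ(v) ≤ τ for μ = 1.
while nμ > ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (3) and choose a step size α
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

Let $f(\alpha)$ be the value of $\Psi$ after a step of size $\alpha$. *Exact line search* minimizes $f$ over the positive steps that preserve strict feasibility. Since $f'(0)<0$ and $f$ tends to infinity at the other end of this range, a minimizer exists and satisfies $f'(\alpha)=0$. We allow, more generally, any $\alpha>0$ that preserves strict feasibility and satisfies

$$|f'(\alpha)|\le\tfrac n5\,\psi'\big((1-\theta)^{-1/2}\big)^2.\tag{4}$$

Fix $\theta\in(0,1)$ and $C_0>0$, and let $1\le\tau\le C_0n$. Put $\psi_\theta=\psi((1-\theta)^{-1/2})$. If $\tau\le n\psi_\theta/2$, let $v_0=1$. Otherwise, define $v_0>1$ by $n\psi(v_0)=\tau$.

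We start from a point with $x_is_i=v_0^2$ for all $i$. It lies on the central path and is a valid input. After the first update, every component of $v$ equals $\bar v=v_0/\sqrt{1-\theta}$. By convexity,

$$\psi(\bar v)\ge\tau/n+\psi_\theta/2.\tag{5}$$

Below, $n$ is sufficiently large. In estimates, $c$, $C$ and the constants in the asymptotic notation are positive and depend only on $\psi,\theta,C_0$.

## 3. THE NEW LINEAR OPTIMIZATION PROBLEM

In this section, we build the problem from three kinds of variables. *Reservoirs* contain almost all variables and move at nearly constant speed. *Folds* turn this motion into a rapid zigzag. *Gates* are placed along the zigzag, and stop the line search as long as their complementarity products are small.

The main difficulty is that exact line search drives a gate very close to the boundary. The next direction may then increase the product of that gate so much that it no longer stops anything. We prevent this by using many gates and visiting each one rarely.

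**Lemma 1.** *Let $Q$ be an orthogonal matrix of order $n'$, and let $\xi^0,\zeta^0\in\mathbb R^{n'}$ be positive. Set*

$$A=(I-Q,\ -I-Q),\quad x^0=(\xi^0,\zeta^0),\quad b=Ax^0,\quad c=s^0=(\zeta^0,\xi^0),\quad y^0=0.$$

*Then $A$ has full row rank. All iterates have the form $x=(\xi,\zeta)$, $s=(\zeta,\xi)$, with $\xi-\zeta-Q(\xi+\zeta)$ constant.*

*Suppose also that the indices are partitioned into classes, that $\xi^0,\zeta^0$ are constant on classes, and that $Q$ commutes with permutations inside classes. Then $\xi,\zeta$ stay constant on classes.*

**Proof.** We have $AA^T=4I$. If $(\xi,\zeta)$ and $(\xi',\zeta')$ lie in $\ker A$, then

$$2(\xi^T\zeta'+\zeta^T\xi')=(\xi+\zeta)^T(\xi'+\zeta')-(\xi-\zeta)^T(\xi'-\zeta')=0.$$

By dimension, exchanging the two halves of a vector maps $\ker A$ onto its orthogonal complement. Thus (3) is invariant under exchanging primal and dual together with the two halves. It is also invariant under the stated permutations. Its unique solution inherits these symmetries. ∎

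### 3.1. Definition of the problem

Put

$$\ell=\lceil\log_2n\rceil,\quad h=\ell^{12},\quad H=h^{18},\quad R=h^{20},\quad \Lambda=h^{51},$$

$$F=160h^{33}+1,\quad B=20\ell,\quad N=(B+1)F.$$

Let $d$ be the largest integer with $T:=2^d\Lambda\le n^{3/4}h^{-130}$, and let

$$M=\Big\lfloor\frac n{2N}\Big\rfloor-dh^{32}-1,\qquad \lambda^2=\frac{\kappa}{\sqrt M\,\psi'(\bar v)},\qquad a_0=h^{17}\lambda^{-2}.$$

Then $d\le\ell$, $\lambda=n^{-1/4+o(1)}$, $a_0=o(T)$ and

$$\lambda^3T\le h^{-100}.\tag{6}$$

There are $B+1$ *blocks*, numbered $0,\dots,B$. Each consists of the following classes.

| Class | Number per block | Size of each | Scale $g$ |
|---|---|---|---|
| fold | $d$ | $Fh^{32}$ | $h^{16}$ |
| gate | $F$ | $1$ | $1$ |
| reservoir | $F$ | $M$ | $\sqrt M$ |

Only the first outer iteration is considered, so $\mu=1-\theta$. From now on, $x$ and $s$ denote the scalars $g\xi/(\lambda\sqrt\mu)$ and $g\zeta/(\lambda\sqrt\mu)$ of a class. Its *input*, *output* and *weight* are

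$$u=x-s,\qquad \sigma=x+s=\sqrt{u^2+4w},\qquad w=xs.$$

We write $Z=\sqrt w=gv/\lambda$.

Each block has a length $L$ and an offset $\varphi$. Block $0$ has $L=8\Lambda$ and $\varphi=L/2$. The other blocks have $\varphi=0$ and lengths $L\in[\Lambda,2\Lambda]$, chosen in Lemma 3. Put $L_j=2^{d+1-j}L$ for $1\le j\le d+1$. Let $\omega_1,\dots,\omega_F$ be equally spaced from $-L/2$ to $L/2$. Their spacing lies in $[H/160,H/20]$.

Initially, all classes have $v=\bar v$ and all reservoirs have input $a_0$. Let $\sigma_0\asymp\lambda^{-3}$ be their common initial output. In each block, with $\bar\sigma$ the mean output of its reservoirs, we impose

$$\begin{aligned}
u_1&=L_1-\varphi+a_0+\bar\sigma-\sigma_0,\\
u_{j+1}&=\sigma_j-L_{j+1}&&(1\le j\le d),\\
u^{\rm gate}_k&=u_{d+1}-\omega_k+\sigma^{\rm res}_k-\bar\sigma&&(1\le k\le F),\\
u^{\rm res}_k&=a_0+\sigma^{\rm gate}_k-\sigma^{\rm gate,0}_k&&(1\le k\le F).
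\end{aligned}\tag{7}$$

Here $u_j,\sigma_j$ belong to the fold of *level* $j\le d$, and $u_{d+1}$ is an abbreviation. Gates are said to have level $d+1$. The first three lines determine the initial inputs of the folds and gates successively, and $\sigma^{\rm gate,0}_k$ is the resulting initial output.

The linear part of (7), which maps outputs to inputs, preserves the sum of squares with coefficients $F,1,1$ on folds, gates and reservoirs. This follows by splitting the reservoir outputs into their mean and their deviations from it. These coefficients equal the class sizes divided by $g^2$. Hence (7) defines an orthogonal map on the vectors that are constant on classes. We extend it by the identity on the orthogonal complement and apply Lemma 1.

To reach exactly $n$ variables, we append fewer than $2N$ zero columns, with costs and starting values equal to $v_0$. For these variables, a step changes $v^2$ by $-\alpha v\psi'(v)$. The step sizes considered below have sum $O(\lambda^3T)=o(1)$. So these variables keep $v=\bar v+o(1)$ and contribute $o(n)$ to $f'$.

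Finally, define the *clock*

$$t=\sigma_0-a_0-(\text{mean output of all }N\text{ reservoirs}).$$

It starts at $-a_0$. The *phase* of a block is $t+\varphi$.

### 3.2. The ideal zigzag

For a block, put $\bar u_1(t)=L_1-t$ and $\bar u_{j+1}(t)=|\bar u_j(t)|-L_{j+1}$. Let $\delta_j(t)$ be the distance from $t$ to the odd multiples of $L_j$. On $[0,2L_1]$, the function $\bar u_j$ has slopes $\pm1$, and $|\bar u_j|=\delta_j$.

If any two reservoir outputs differ by at most $2$, then (7) gives

$$|u_j-\bar u_j(t+\varphi)|\le2+\sum_{i<j}(\sigma_i-|u_i|),\qquad 0\le\sigma-|u|\le\min\Big\{2Z,\frac{2Z^2}{|u|}\Big\}.\tag{8}$$

A *window of level $j$* is a closed interval of radius $\frac34L_j$ centered at an odd multiple of $L_j$. On it, $\bar u_j$ is linear and $\delta_i\ge L_j/4$ for all $i<j$.

Call level $i$ *high* if $L_i\ge RL$. Near a turning point of a high level, the lower folds may lose track of the zigzag. We therefore define, for $1\le j\le d+1$,

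$$G_j=\{t\in\mathbb R:\ \delta_i(t)\ge(1+j/d)L_i/R\ \text{ for all high } i<j\}.$$

Define $G_j'$ in the same way, with the factor $1+(j-1)/d$. Then $G_j\subseteq G_j'\subseteq G_i$ for $i<j$.

**Lemma 2.** *If $t\in G_j$ and $D\ge\ell^3L_j$, then $[t-D,t]\cap G_j'$ contains at least $cD/(\ell^2L_j)$ windows of level $j$.*

**Proof.** The complement of $G_j'$ is a union of open intervals, which we call gaps. A gap of level $i$ has radius $\rho\le2L_i/R$. Its distance from $t$ is at least $L_i/(Rd)\ge\rho/(2d)$.

Let $I=[t-D/(2d),t]$. Every gap meeting $I$ has $\rho\le D$, so the centers of these gaps lie in an interval of length less than $3D$. At most one of them has $L_i\ge3D$. That gap leaves free a subinterval of $I$ of length $|I|/(9d)$. Indeed, either its distance from $t$ is at least this large, or the whole gap lies within $5|I|/9$ of $t$. The free subinterval contains at least $D/(40\ell^2L_j)$ windows.

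Each level with $L_i<3D$ has $O(D/L_i)$ gaps meeting $I$. Their centers are multiples of $2L_j$. Such a gap meets no window if $\rho\le L_j/4$, and $O(\rho/L_j)$ windows otherwise. In total, these gaps meet $O(dD/(RL_j))$ windows, which is negligible. ∎

Put $D_0=\ell^4h^{19}L$. A block other than block $0$ is *ready at $t$* if

$$[t-D_0,t]\subseteq G_{d+1}\quad\text{and}\quad\delta_{d+1}(t)\le L/4.$$

**Lemma 3.** *The lengths can be chosen so that some block is ready at every $t\in[4\Lambda,T]$.*

**Proof.** Choose the numbers $1/L$ independently and uniformly in $[1/(2\Lambda),1/\Lambda]$. Fix an integer $t\in[4\Lambda,T]$. Then $t/L$ is uniform on $[t/(2\Lambda),t/\Lambda]$, an interval of length at least $2$. It is within $1/8$ of an odd integer with probability at least $1/16$.

For a high level, put $k_i=L_i/L=2^{d+1-i}\ge R$. The probability that $t/L$ is within $3k_i/R+\ell^4h^{19}+1$ of an odd multiple of $k_i$ is $O(1/R+\ell^4h^{19}/k_i)$; it is zero if $k_i>2t/\Lambda$. These probabilities have sum $o(1)$.

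So each block is ready throughout $[t,t+1]$ with probability at least $1/20$. All $B$ blocks fail with probability at most $e^{-\ell}<1/n$. A union bound over $t$ completes the proof. ∎

## 4. ANALYSIS OF THE ALGORITHM

In this section, we measure a step by its *length* $a=\kappa\alpha/\lambda^3$. We show that every step after the first has length at most $H$, until the clock passes $T$.

A dot denotes the derivative with respect to $a$ along the current direction, and a subscript $+$ denotes the value after the step. Put $p=-g^2\lambda v\psi'(v)/\kappa$. Then (3) gives $s\dot x+x\dot s=p$, so

$$\dot x=\frac{p+x\dot u}{\sigma},\qquad \dot s=\frac{p-s\dot u}{\sigma},\qquad \dot\sigma=\frac{2p+u\dot u}{\sigma},\tag{9}$$

$$w_+=w+ap+\frac{a^2}4(\dot\sigma^2-\dot u^2)=w+ap+a^2\,\frac{p^2+pu\dot u-w\dot u^2}{\sigma^2}.\tag{10}$$

By (2),

$$|p|\le\frac{Cg^3}Z\ \text{ if } v\le2\bar v,\qquad \frac{g^3}{2Z}\le p\le\frac{2g^3}Z\ \text{ if } v\le h^{-30}.\tag{11}$$

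For a reservoir, $p=-Z\psi'(v)/\psi'(\bar v)$.

### 4.1. The line search and the first step

For each class, define

$$J=p_+\Big(\frac x{x_+}+\frac s{s_+}-2\Big)=p_+\Big(\frac{2w+ap}{w_+}-2\Big)=-p_+\,\frac{ap+2a^2\dot x\dot s}{w_+}.$$

**Lemma 4.** *Suppose that a step satisfies (4) and that every fold has $J=o(a)$. Suppose also that every reservoir has $v,v_+=\bar v+o(1)$ and $a\dot x\dot s=o(Z)$. Then*

$$\tfrac12Na\le\sum_{\rm gates}J\le2Na.\tag{12}$$

**Proof.** Differentiating $f$ gives

$$F\sum_{\rm folds}J+\sum_{\rm gates}J+\sum_{\rm res}J=\frac{a\,(f'(\alpha)+o(n))}{M\psi'(\bar v)^2}.$$

Since $n=(2+o(1))NM$, the right-hand side has absolute value at most $(0.4+o(1))Na$. Each reservoir contributes $-(1+o(1))a$, and the folds together contribute $o(Na)$. ∎

The starting point is iterate $0$. The gate of block $0$ with $\omega=L/2$ is the *leading gate*. We call an iterate *regular* if it has the following properties.

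- **(R1)** $0\le t\le T+2H$. Any two reservoir outputs differ by at most $1$, and every reservoir has $|u|\le h^{17}/\lambda$.
- **(R2)** Folds have $v\le2\bar v$, and gates have $v\le h^{-30}$.
- **(R3)** Folds have $Z\ge h^{30}/3$.
- **(R4)** Gates have $p\le\sqrt\ell\,h^{13}$ and $\sigma\ge h^{-6}/3$. For the leading gate at iterate $1$, we require only $\max\{p,p/\sigma\}\le h^{34}$.

**Lemma 5.** *Iterate $1$ is regular and has $t\le H$. At this iterate, the folds of level $j$ have $w=O(h^{15}L_j)$, and the gates have $w=O(h^{34})$. The leading gate has $|u|\le1$, and any two reservoir weights differ by at most $T$.*

**Proof.** At iterate $0$, we substitute $\sigma=u+2s$ in (7). It follows successively that all folds and gates have $u\ge a_0$, and hence $s=O(g^2h^{-17})$. Therefore

$$u_j=a_0+L_j-\varphi+O(\ell h^{15}),\qquad u^{\rm gate}_k=a_0+L-\varphi-\omega_k+O(\ell h^{15}).$$

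Gates have $s\asymp h^{-17}$, and folds of level $d$ have $s\asymp h^{15}$. Folds and gates have $x=O(T)$ and $0>p=O(g^2\lambda)$, so $|p|=o(s)$ by (6).

Put $\epsilon=\ell h^{15}/a_0$. For folds and gates, (9) gives $\dot\sigma-\dot u=O\big(h^{15}(1+|\dot u|)/a_0\big)$. For reservoirs, $\dot\sigma=(2p+a_0\dot u)/\sigma_0$, where $a_0/\sigma_0=o(1)$ and $2p/\sigma_0=-1+o(1)$ are common to all of them. Following (7) around each block shows first that all speeds are bounded, and then that $\dot u=\dot\sigma+O(\epsilon)$ for each reservoir.

Consequently, there is a common number $c_1=1+o(1)$ such that reservoirs have $\dot\sigma=-c_1+O(\epsilon a_0/\sigma_0)$, and every class has $\dot u=-c_1+O(\epsilon)$.

Positivity of the leading gate gives $c_1a\le a_0+O(\ell h^{15})$. After the step, the reservoir outputs differ by $O(\epsilon a_0^2/\sigma_0)=o(1)$. Since $4w=\sigma^2-u^2$, their weights differ by $O(\epsilon a_0^2)\le T$.

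For folds and gates, $-2\le\dot x<0$ and $0<\dot s/s\le2/x$. Thus $s\le s_+\le5s$ and $w_+\le w$. By (11),

$$|J|\le\frac{Cg^3a}{Z_+x_+}.\tag{13}$$

A fold has $x_+\ge L_j/2$, so $w_+\ge wx_+/x\ge ch^{66}$. A gate other than the leading one has $x_+\ge H/200$, so $w_+\ge1$. In both cases (13) gives $J=o(a)$.

By Lemma 4, the leading gate therefore has $J\asymp Na$. Since its $Z_+^2\asymp h^{-17}x_+$, (13) forces $x_+\le1$. Then $J\asymp ap_+/x_+$, so $p_+/x_+=O(N)$. This proves the exceptional case of (R4), and $|u_+|\le1$.

By (7), the new input of the leading gate equals $-t+2\sum_js_j+o(1)$, where the sum is over the folds of block $0$. Hence $0<t=O(\ell h^{15})$. At iterate $1$, folds thus have $x=O(L_j)$, gates have $x=O(\Lambda)$, and reservoirs have $|u|=O(\Lambda)$. The remaining assertions follow. ∎

### 4.2. The effect of a short step

We say that the run is *regular up to $k$* if iterates $1,\dots,k$ are regular and the steps between them have length at most $H$. Put $z_*=H/100$.

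**Lemma 6.** *Let the run be regular up to $k$, and consider iterate $k$.*

*1. Reservoirs have $\dot\sigma=-1+O(h^{-65})$, so $\dot t=1+o(1)$. Folds and gates have $|\dot u|\le2$. At level $j$,*

$$\dot u=-\prod_{i<j}\frac{u_i}{\sigma_i}+O(\ell h^{-12}).\tag{14}$$

*2. Suppose that $t\le T$ and that the next step has $a\le H$. Then the run is regular up to $k+1$. Every fold, and every gate with $Z\ge z_*$, satisfies*

$$Z_+^3\le Z^3+Cg^3a-Z^3a^2\dot u^2/\sigma^2.\tag{15}$$

*3. Under the assumptions of part 2, some gate satisfies*

$$a|\dot u|\ge\rho_0\sigma\quad\text{and}\quad\sigma\ge|\dot u|^{-1/2},\tag{16}$$

*where $\rho_0>0$ is a constant.*

**Proof.** *Speeds.* Let $U$ be the largest $|\dot u|$ of a reservoir. By (6) and (R1), reservoirs have $v=\bar v+O(h^{-100})$ and

$$\dot\sigma=-1+O(h^{-100}(1+U)).$$

Folds have $p=O(H)$ and $p/\sigma=O(h^{-12})$, and gates have $p/\sigma\le h^{34}$. Following (7) and (9), we get $U\le3h^{34}+O(h^{-100}U)$. Hence $U\le h^{35}$, and part 1 follows.

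*Weights.* For a gate, (10) gives

$$w_+\le w+ap+a^2(p/\sigma)^2+2a^2p/\sigma.\tag{17}$$

For a fold, or a gate with $Z\ge z_*$, both $a|p|/\sigma^2$ and $a/\sigma$ are bounded. So (10) gives $w_+\le w+G-wa^2\dot u^2/\sigma^2$, with $G=Cg^3a/Z\le w$. Multiplying by $Z_+\le\sqrt{w+G}$ proves (15).

Summing (15), folds have $v_+^3\le\bar v^3+C\lambda^3T$. A gate with $Z<z_*$ has $Z_+\le h^{53}$ by (17). Hence every gate has $Z_+^3\le h^{159}+CT$. With (6), this proves (R2).

For a fold, $w_+\ge w+a(p-H)$. If $Z\le h^{30}/2$, then $p\ge H$ and the weight does not decrease. Otherwise, it decreases by $O(H^2)$. This proves (R3).

*Reservoirs.* By part 1, the new reservoir outputs differ by at most $2$. Then (8) and (R2) bound the new gate outputs by $O(\ell h^{16}/\lambda)$. Since $u^{\rm res}=\sigma^{\rm gate}+O(\Lambda)$, the bound on the inputs in (R1) follows.

Let $S$ be the largest difference between two reservoir weights. Near $v=\bar v$, we have $dp/dw=O(\lambda^3)$. Thus (10) gives

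$$S_+\le(1+C\lambda^3a)S+Cah^{88}.$$

By Lemma 5 and (6), $S_+=O(Th^{88})$. As $\sigma^2=4w+u^2$, the outputs differ by

$$O\big(\lambda^3(Th^{88}+h^{34}\lambda^{-2})\big)=o(1).$$

This proves (R1).

*Part 3.* Folds have $|J|=O(ah^{-24})$, so Lemma 4 applies. Consider a gate with $J>0$. One of its variables decreases; by symmetry, let it be $x$. By (9), $p<\sigma|\dot u|$. Since $p\ge1/(2Z)\ge1/\sigma$, the second inequality in (16) holds.

Put $\rho=a|\dot u|/\sigma$, $q=ap/w$ and $x_+=(1-y)x$. Then $0<y\le\rho$, $s_+=(1+q+y)s$, and

$$J=p_+\,\frac{2y^2-q(1-2y)}{(1-y)(1+q+y)}.$$

Suppose that $\rho\le1/4$. Then $J>0$ implies $q<4\rho^2\le4a^2/w$, so $p<4a$. Also $w_+\ge3w/4$, so $p_+\le Cp$. Hence $J\le Ca\rho^2$. Choose $\rho_0\le1/4$ with $C\rho_0^2<1/2$. By (12), some gate has $J>0$ and $\rho\ge\rho_0$. This proves (16), and in particular $a\ge c$.

*Property (R4).* Every gate has

$$2w+ap\ge2Z^2+\frac a{2Z}\ge a^{2/3}.$$

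If $J<0$, then $w_+\ge a^{2/3}/2\ge c$, so $J\ge-2p_+\ge-C$. By (12), every gate therefore has $J\le CNa$.

If $w_+\le a^{2/3}/4$, then $J\ge a^{2/3}/(4Z_+^3)$. Otherwise, $p_+\le C$. In both cases,

$$p_+\le C(NH^{1/3})^{1/3}\le\sqrt\ell\,h^{13}.$$

Finally, $\dot\sigma\ge-2$ gives

$$a^{2/3}\le2w+ap=xs_++sx_+\le\sigma\sigma_+\le(\sigma_++2a)\sigma_+.$$

Thus either $\sigma_+>a\ge c$, or $\sigma_+\ge a^{-1/3}/3\ge h^{-6}/3$. ∎

The last term in (15) will keep the weights small. To use it, we must show that the steps cannot all be very short.

**Lemma 7.** *Let the run be regular up to $k$, with clock at most $T$. Among the steps between iterates $1$ and $k$, at most $C\ell^2$ start in any clock interval of length $H$.*

**Proof.** Assign each step to a gate satisfying (16). For a block, put $P=\prod_{i\le d}u_i/\sigma_i$. By (R3), each factor changes by $O(ah^{-30})$ in a step. Hence $P$ varies by $O(\ell h^{-12})$ over the interval. By (14), one of two cases holds for the block.

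*Case 1: all its gates have $|\dot u|=O(\ell h^{-12})$ throughout.* By (16), a step assigned to one of them has

$$a\ge\rho_0|\dot u|^{-3/2}\ge cH\ell^{-3/2}.$$

There are $O(\ell^{3/2})$ such steps over all blocks.

*Case 2: the input of each of its gates is monotone.* A gate that receives a step has $|u|\le2H/\rho_0$ at that time. Inputs move by $O(H)$ over the interval, and their spacing is of order $H$. So only $O(1)$ gates of the block receive steps. Each such step moves the input by at least $\rho_0\max\{|u|,2^{-1/2}\}$. By monotonicity, a gate receives $O(\log H)$ steps. Summing over blocks gives $O(B\log H)=O(\ell^2)$. ∎

### 4.3. An upper bound for the step size

In Lemmas 8–10, the run is regular up to $k$ and the clock is at most $T$. Only iterates $1,\dots,k$ are considered. Put

$$z_j^2=\ell^6h^{30}L_j\quad(j\le d),\qquad z_{d+1}=\ell h^{37}.$$

**Lemma 8.** *For each block and $1\le j\le d+1$, the following hold.*

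*1. If the phase lies in $G_j'$, then $u_j=\bar u_j(t+\varphi)+o(L)$. If it also lies in a window of level $j$, then the classes of level $j$ have $\dot u=\bar u_j'(t+\varphi)+o(1)$.*

*2. Suppose that the run traverses a window of level $j$ contained in $G_j'$. Suppose that a class of level $j$ has $Z\ge z$ throughout this window, where $z_*\le z\le z_j$. Then the terms subtracted in (15), over the steps starting in the window, have sum at least $cz^2H/\ell^2$.*

*3. If the phase lies in $G_j$, then the classes of level $j$ have $Z\le2z_j$. The gates of block $0$ are excluded from this assertion.*

**Proof.** We use induction on $j$.

1\. Since $G_j'\subseteq G_i$, we have $Z_i\le2z_i$ for $i<j$. We apply (8) successively. If level $i$ is not high, then $z_i\le L\ell^{-3}$, and it contributes $O(L\ell^{-3})$. If it is high, then $\delta_i\ge L_i/R\ge L$, so $|u_i|\ge L_i/(2R)$. Its contribution is then $O(z_i^2R/L_i)=O(L\ell^{-6})$. The total error is $O(L\ell^{-2})$.

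In a window, $\delta_i\ge L/4$ for $i<j$. So $u_i$ has the sign of $\bar u_i$, and the same two cases give

$$1-|u_i|/\sigma_i\le2Z_i^2/u_i^2=O(\ell^{-6}).$$

Now (14) gives the assertion about $\dot u$.

2\. By part 1, the input moves monotonically, with speed $1+o(1)$, across $[-L_j/5,L_j/5]$. We have $H/100\le z=o(L_j)$. So the steps that start with $|u|\le500z$ are consecutive and have total length of order $z$. By Lemma 7, their number is $O(\ell^2z/H)$. The Cauchy–Schwarz inequality gives $\sum a^2\ge czH/\ell^2$. Each of these steps has $Z^3\dot u^2/\sigma^2\ge cz$, which proves part 2.

3\. By Lemma 5, $Z\le z_j$ at iterate $1$. Suppose that currently $Z>z_j$, and take the last earlier iterate with $Z\le z_j$. The next one has $Z\le1.1z_j$. Indeed, one step increases the weight by $O(H^2)$ for a fold, and by $O(\ell h^{74})$ for a gate, using (17) and (R4).

Let $D$ be the clock time elapsed since that next iterate. If $D<\ell^3L_j$, then (15) bounds the increase of $Z^3$ by $Cg^3D=o(z_j^3)$. Otherwise, Lemma 2 and part 2 bound it by

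$$D\Big(Cg^3-\frac{cz_j^2H}{\ell^4L_j}\Big).$$

For a fold, $g^3=h^{48}$ and the subtracted term is $c\ell^2h^{48}$. For a gate, $g=1$ and the subtracted term is at least $ch^{41}/\ell^2$. The expression is negative in both cases. Hence $Z\le2z_j$. ∎

The bound for gates in Lemma 8 allows for the large jumps that exact line search can cause. The next lemma shows that these jumps cease, and that their effect disappears, before a block becomes ready.

**Lemma 9.** *If a block is ready at the current clock value, then all its gates have $Z\le2z_*$.*

**Proof.** Fix a gate of the block. We first claim that

$$\sigma\ge ch^{16}\quad\text{at every iterate whose clock } t' \text{ satisfies } [t'-2L,t']\subseteq G_{d+1}.\tag{18}$$

This is clear if $|u|\ge L/100$. Otherwise, Lemma 8 shows that $t'$ lies in a window of level $d+1$, at least $L/5$ after its beginning. This window begins after iterate $1$, and $\dot u$ has constant sign from its beginning up to $t'$. By symmetry, assume $\dot u<0$.

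Put $E=s(\sigma+2H)$ and $y=a|\dot u|\le2H$. By (9),

$$s_+=s(1+y/\sigma)+ap/\sigma,\qquad \sigma_++2H\ge\sigma+2H-y\ge\sigma.$$

Therefore

$$E_+\ge E+\frac{sy(2H-y)}\sigma+ap\ge E+\frac a{2\sqrt E},$$

where we used $w\le E$ and (11). Hence $E_+^{3/2}\ge E^{3/2}+3a/4$. At time $t'$ we obtain $\sigma(\sigma+2H)\ge E\ge cL^{2/3}\ge ch^{34}$, which proves (18).

Next we show that some iterate with clock in $[t-D_0/2,t]$ has $Z\le z_*$. If this interval contains iterate $1$, Lemma 5 applies. Otherwise, the first iterate in it has $Z\le2z_{d+1}$ by Lemma 8.

Let $z_*\le z\le z_{d+1}$. Suppose that $Z\le2z$ at an iterate of the interval, and that $Z>z$ from then on for $r$ periods of length $2L$ within the interval. By (15) and Lemma 8,

$$0\le8z^3+CrL-c(r-2)z^2H/\ell^2.$$

Since $L=o(z_*^2H/\ell^2)$, we get $r=O(z\ell^2/H)$. Halving $z$ repeatedly, we reach $Z\le z_*$ within time $O(\ell^3h^{19}L)=o(D_0)$, as required.

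If the current iterate has $Z>z_*$, take the last one with $Z\le z_*$. By (18) and (R4), it has $p/\sigma=O(\sqrt\ell\,h^{-3})$. So (17) gives $Z\le1.1z_*$ at the next iterate. From then on, each complete period decreases $Z^3$, by (15) and Lemma 8. Hence the current value satisfies

$$Z^3\le(1.1z_*)^3+O(L)\le(2z_*)^3.\qquad∎$$

**Lemma 10.** *The step from iterate $k$ has length at most $H$.*

**Proof.** We find a gate with

$$H/10\le|u|\le H/5,\qquad u\dot u<0,\qquad |\dot u|=1+o(1),\qquad Z\le2z_*.\tag{19}$$

*Case 1: $t\ge4\Lambda$.* Take a ready block. By Lemma 8, $|u_{d+1}|\le L/3$, and all its gate inputs move in the same direction with speed $1+o(1)$. The points $\omega_k$ have spacing at most $H/20$, so some gate satisfies the first three conditions. Lemma 9 gives the fourth.

*Case 2: $t<4\Lambda$.* Take block $0$. Since iterate $1$, its phase has stayed in $[L/2,L]$. This interval lies in $G_{d+1}$ and in one window of level $d+1$. So all its gate inputs have been decreasing with speed $1+o(1)$. The leading gate has $u\le1$, and the gate with $\omega=-L/2$ has $u\ge L/3$. Hence some gate has $H/10\le u\le H/5$.

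This gate has had $\sigma\ge H/10$ since iterate $1$, where its weight was $O(h^{34})$. By (17), a step from $Z\le z_*$ leads to $Z\le1.1z_*$. Then (15) gives $Z^3\le(1.1z_*)^3+O(\Lambda)$, so (19) holds.

In both cases, assume by symmetry that $u>0$. Then $x\ge H/10$ and $p/x=o(1)$. By (9), the condition $x_+>0$ gives

$$a\,(|\dot u|-p/x)<\sigma\le|u|+2Z\le H/5+H/25.$$

Thus $a\le H$. ∎

### 4.4. Iteration bound

**Theorem 11.** *Let $\psi$ satisfy (2), and fix $\theta\in(0,1)$ and $C_0>0$. For all sufficiently large $n$ and every $\tau\in[1,C_0n]$, there are an LO problem with $n$ variables and a valid starting point on its central path with the following property. If $\varepsilon<n$ and all step sizes satisfy (4), in particular if they are found by exact line search, then Algorithm 1 makes at least*

$$\frac{n^{3/4}}{(\log n)^{1800}}$$

*inner iterations in its first outer iteration. If $\tau\le\frac n2\psi((1-\theta)^{-1/2})$, then $x^0$ and $s^0$ can both be taken to be the all-one vector.*

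**Proof.** Take the problem of Section 3. By (5), the inner loop is entered, and by Lemma 5 the run is regular up to $1$.

At a regular iterate, the $2NM=(1-o(1))n$ reservoir variables have $v=\bar v+o(1)$. Since $\psi\ge0$, (5) gives

$$\Psi\ge n(\psi(\bar v)-o(1))>\tau.$$

So the inner loop does not stop at such an iterate. By Lemmas 10 and 6, the run stays regular until the clock passes $T$.

The clock is at most $H$ at iterate $1$, and each later step advances it by at most $2H$. The number of steps is therefore at least

$$\frac{T-H}{2H}\ge n^{3/4}h^{-149}=n^{3/4}\ell^{-1788}.$$

Finally, Algorithm 1 is invariant under positive scaling of the variables. Such a scaling makes every component of $x^0$ and $s^0$ equal to $v_0$, and $v_0=1$ in the stated range of $\tau$. ∎

**Corollary 12.** *Use the kernel (1), exact line search, a fixed $\theta\in(0,1)$, $1\le\tau=O(n)$ and $\varepsilon<n$. Then the worst-case number of inner iterations in an outer iteration is $n^{3/4}$, up to a factor $(\log n)^{O(1)}$. If also $\varepsilon\ge n^{-O(1)}$, the same holds for the total number of iterations.*

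**Proof.** We use two results of [8, Section 4] for the kernel (1). After a barrier update with these parameters, $\Psi=O(n)$. Whenever $\Psi\ge1$, the default step decreases $\Psi$ by at least $c\Psi^{1/4}$.

Exact line search decreases $\Psi$ at least as much, so each inner iteration reduces $\Psi^{3/4}$ by a positive constant. Hence an outer iteration has $O(n^{3/4})$ inner iterations. There are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ outer iterations. The lower bounds follow from Theorem 11. ∎

## 5. CONCLUSION

We have shown that, for kernels with a simple pole, one large update can cost $n^{3/4}$ iterations up to logarithmic factors, even with exact line search and a central starting point. For the trigonometric kernel (1), this determines the worst-case exponent for every fixed update parameter and every threshold $1\le\tau=O(n)$. At inverse polynomial accuracy, this method is therefore slower than small-update methods by a factor $n^{1/4-o(1)}$ in the worst case.

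The result is asymptotic. We have not optimized the logarithmic loss, and the theorem says nothing about problems of practical size. It also concerns a single update, so it does not show that the factor $\log(n/\varepsilon)$ is necessary. Our proof does not cover poles of other orders, step sizes that violate (4), or different primal and dual step sizes.
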